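\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Per-sample capacity of the multicomponent nondispersive Kerr channel: does the intermediate power region end?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$ jointly encoded and decoded fields in a nondispersive fiber with distributed white Gaussian noise, coupled by self- and cross-phase modulation through an arbitrary real matrix $G$. We find the per-sample capacity and an input distribution that attains it, with an error that vanishes at large $\SNR$, uniformly in $G$ for fixed $d$. For every $\SNR\ge1$ the capacity is also, within an absolute constant per field, the logarithm of the number of integer solutions of an explicit system of inequalities. At fixed noise and growing power, almost every $G$ of rank $r$ behaves in one of three ways. If $r>d/2$, the phases become useless, as for a single field. If $r<d/2$, the Gaussian formula of the intermediate power region remains asymptotically exact and the pre-log is $d-r$. If $r=d/2$, the capacity fluctuates forever above $\frac d2\log\SNR+O(1)$, with peaks of height $(\frac1d+o(1))\log\log\SNR$. For exceptional $G$ the pre-log need not exist. For two fields driven by their total intensity, whose Kerr coefficients have an irrational ratio with irrationality exponent $\mu$, the lower pre-log is $1$ and the upper pre-log is $3/2-1/\mu$.
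\end{abstract}

\section{Introduction}

A linear channel with additive white Gaussian noise has capacity $\log(1+\SNR)$, where $\SNR$ is the signal-to-noise ratio \cite{Shannon}. Thus $d$ such channels have the pre-logarithmic factor (pre-log) $d$. In an optical fiber the Kerr effect converts amplifier noise into phase noise that grows with the signal \cite{GM}, and part of this capacity is lost. The nondispersive channel \cite{Mecozzi,TDYT,YK} is the simplest model in which the loss can be calculated.

For a single field two regimes are known. Let $P$ be the signal power, $Q$ the noise power per unit length, $L$ the length and $\gamma$ the Kerr coefficient. Terekhov, Reznichenko, Kharkov and Turitsyn \cite{TRKT} treated the intermediate power region $QL\ll P\ll(\gamma^2QL^3)^{-1}$ by a quasiclassical evaluation of a path integral. They obtained the optimal input density
\begin{equation}\label{scalar}
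P_X^{opt}[X]\propto\frac{e^{-\lambda|X|^2}}{\sqrt{1+\gamma^2L^2|X|^4/3}},
\end{equation}
whose mutual information grows only as $\log\log P$ once $\gamma LP\gg1$. Higher-order corrections and a more detailed receiver model were considered in \cite{PRT,RCST}. The intermediate region ends when the nonlinear phase noise wraps around the circle. At much higher powers only the amplitude carries information, and the capacity is $\frac12\log\SNR+O(1)$ \cite{TDYT,YK}. Computable bounds at finite power are given in \cite{KDA}, and the exact optimizer under peak and related constraints is studied in \cite{FTY}.

With $d$ coupled fields the phases lie on a torus, and the Kerr noise moves them only along the column space of the coupling matrix. If this space has dimension $r$, the noise cloud has $r$ long axes of order $\sqrt{\SNR}$ and $d-r$ short axes of order $1/\sqrt{\SNR}$. Such a cloud can wind around the torus many times without meeting itself. We ask whether the intermediate region of \cite{TRKT} then ends at all, and what the capacity is if it does not.

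The model is
\begin{equation}\label{model}
\partial_z\psi_j-i\sum_{k=1}^d\gamma_{jk}|\psi_k|^2\psi_j=\eta_j(z),\qquad \psi(0)=X,\quad\psi(L)=Y,
\end{equation}
with real $\gamma_{jk}$ and independent circular Gaussian noises, $\langle\eta_j(z)\bar\eta_k(z')\rangle=Q\delta_{jk}\delta(z-z')$. It includes the Manakov nonlinearity $\gamma_{jk}=\gamma$ and the usual cross-phase modulation matrix $\gamma_{jk}=\gamma(2-\delta_{jk})$. It also includes the case $\gamma_{jk}=\gamma_j$, in which all fields see one index change, proportional to the total intensity, and each converts it to phase with its own coefficient. We put
\begin{equation}\label{capacity}
s=\SNR=\frac{P}{QL},\qquad G=QL^2(\gamma_{jk}),\qquad C(s)=\sup_{\E|X|^2\le dP}I(X;Y).
\end{equation}
The per-sample capacity $C(s)$ is measured in nats. The lower and upper pre-logs $\underline\chi$ and $\overline\chi$ are the lower and upper limits of $C(s)/\log s$ as $s\to\infty$ at fixed $G$.

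The closest earlier results for several fields concern different noise models. Ghozlan and Kramer \cite{GK} studied cross-phase modulation between separate users with noise added at the receivers, so that the noise is not acted on by the nonlinearity. For signal-independent phase noise, a common random phase gives the pre-log $d-\frac12$ \cite{Durisi}, and the two phase noises of a frequency comb give $d-1$ \cite{Farsi}. In both of these cases the noise moves along integer directions. A dependence of the pre-log on the rationality of channel coefficients is known for interference networks \cite{EO}. Here it appears in a memoryless channel with one transmitter and one receiver. We know of no earlier determination of the capacity of (\ref{model}) for a general coupling matrix.

We first obtain two formulas valid for every $G$. Theorem~\ref{thm1} extends (\ref{scalar}) and gives $C(s)$ up to $o(1)$. Theorem~\ref{thm2} gives it within a constant per field as the logarithm of a count of integer points. From these we deduce that, for almost every $G$ of rank $r\ge1$ and $s\to\infty$,
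\begin{equation}\label{summary}
\begin{aligned}
&C(s)=\tfrac d2\log\tfrac s2+o(1)&&\text{if } r>d/2,\\
&C(s)=(d-r)\log s+\mathrm{const}(G)+o(1)&&\text{if } r<d/2,\\
&\limsup\frac{C(s)-\frac d2\log s}{\log\log s}=\frac1d&&\text{if } r=d/2.
\end{aligned}
\end{equation}
The constant in the second line is explicit, and it is the one obtained by ignoring the periodicity of the phases. In this sense the intermediate region never ends when $r<d/2$. Rational matrices have instead the pre-log $d-r/2$, and for $0<r<d$ a topologically generic matrix has no pre-log.

Section~\ref{sec2} compares the conditional distribution of the output phases with a wrapped Gaussian distribution. Section~\ref{sec3} solves the variational problem for the input. Section~\ref{sec4} evaluates the capacity, and Section~\ref{sec5} discusses the results. The longer calculations are in the Appendix. Throughout, $c$ denotes positive absolute constants. The constants in $\lesssim$, $\asymp$ and $O(1)$ may depend on $d$ and $G$.

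\section{The conditional distribution of the output signal}\label{sec2}

\subsection{Amplitudes and phases}

Measure $z$ in units of $L$ and the fields in units of $\sqrt{QL}$, and write $X_j=\rho_je^{i\Theta_j}$. Multiply $\psi_j(z)$ by $\exp\{-i\Theta_j-i\sum_kG_{jk}\int_0^z|\psi_k|^2\}$. This factor removes the nonlinear term. It is adapted and has modulus one, so by L\'evy's characterization the result is $\rho_j+W_j(z)$. Here the $W_j$ are independent complex Brownian motions, independent of $X$, with $\E|W_j(z)|^2=z$. Define $R_j\ge0$, $\Delta_j\in(-\pi,\pi]$ and $T_j$ by
\begin{equation}\label{RDT}
R_je^{i\Delta_j}=\rho_j+W_j(1),\qquad T_j=\int_0^1|\rho_j+W_j(z)|^2dz.
\end{equation}
Then $|Y_j|=R_j$, and the vector of output phases is $\Phi=\Theta+\Delta+GT\pmod{2\pi}$.

We write $H$ for entropy. At fixed $\rho\in\R_+^d$ put
\[
J(\rho)=d\log2\pi-H[\Delta+GT\bmod2\pi\,|\,R].
\]
We have $I(X;Y)=I(\rho;R)+H[\Phi|R]-H[\Phi|R,X]$ and $H[\Phi|R]\le d\log2\pi$. Hence
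\begin{equation}\label{split}
I(X;Y)\le I(\rho;R)+\E J(\rho),
\end{equation}
with equality when $\Theta$ is uniform on the torus and independent of $\rho$.

\subsection{The wrapped Gaussian distribution}

Let $U_\Sigma$ be a centered Gaussian vector in $\R^d$ with covariance $\Sigma>0$ and density $p_\Sigma$. The density of $U_\Sigma\bmod2\pi$ relative to the uniform distribution is
\begin{equation}\label{wrapped}
f_\Sigma(\phi)=(2\pi)^d\sum_{l\in\Z^d}p_\Sigma(\phi+2\pi l)=\sum_{m\in\Z^d}e^{-m^\top\Sigma m/2+im\cdot\phi}.
\end{equation}
Define
\[
\cD(\Sigma)=\E\log f_\Sigma(U_\Sigma)\ge0,\qquad\theta(\Sigma)=f_\Sigma(0),\qquad\cD_0(\Sigma)=d\log2\pi-\tfrac12\log\det(2\pi e\Sigma).
\]
Thus $\cD$ is the capacity of a Gaussian channel modulo a lattice \cite{FTC}, and $\cD_0$ is its value when wrapping is ignored. We need the following elementary properties. Part (a) is a standard estimate for Gaussian lattice sums, cf.\ \cite{Ban}.

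\begin{lemma}\label{lem1}
(a) If $AA^\top=\Sigma$, where $A$ may be rectangular, then $0\le\log\theta(\Sigma)-\log f_\Sigma(Av)\le|v|^2/2$ for all $v$. In particular, $\log\theta(\Sigma)-d/2\le\cD(\Sigma)\le\log\theta(\Sigma)$.

(b) If $\Sigma\le\Sigma'$, then $0\le\cD(\Sigma)-\cD(\Sigma')\le\frac12\log(\det\Sigma'/\det\Sigma)$.

(c) $0\le\cD(\Sigma)-\cD_0(\Sigma)\le\sum_{l\in\Z^d\setminus\{0\}}e^{-\pi^2l^\top\Sigma^{-1}l/2}$.
\end{lemma}

\begin{IEEEproof}
(a) The second series in (\ref{wrapped}) gives $f_\Sigma\le\theta$. Pairing $l$ with $-l$ in the first gives $f_\Sigma(\phi)\ge\theta e^{-\phi^\top\Sigma^{-1}\phi/2}$. It remains to note that $A^\top\Sigma^{-1}A$ is an orthogonal projector.

(b) Let $U'$ be an independent Gaussian vector with covariance $\Sigma'-\Sigma$. The difference equals $I(U';U_\Sigma+U'\bmod2\pi)$, which lies between $0$ and $I(U';U_\Sigma+U')$.

(c) The difference equals $\E\log(1+\sum_{l\ne0}x_l)$ with $x_l=p_\Sigma(U_\Sigma+2\pi l)/p_\Sigma(U_\Sigma)$. Now use $\log(1+\sum x_l)\le\sum\sqrt{x_l}$ and $\E\sqrt{x_l}=e^{-\pi^2l^\top\Sigma^{-1}l/2}$.
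\end{IEEEproof}

For $\Sigma_0\ge0$ the function $\det(\Sigma_0+a^2vv^\top)$ is affine in $a^2$ with nonnegative coefficients. Part (b) therefore gives a \emph{scaling rule}: if $\Sigma=\Sigma_0+a^2vv^\top$, then multiplying $a$ by $t\ge1$ lowers $\cD(\Sigma)$ by an amount between $0$ and $\log t$.

Let $\sigma(x)=\sqrt{1+x^2}$, $\sigma_j=\sigma(\rho_j)$ and $S=\diag(\sigma_j)$. Let $e_j$ be the coordinate vectors and $g_j$ the columns of $G$. The covariance relevant to our channel is
\begin{equation}\label{Sigma}
\Sigma(\rho)=\frac12S^{-2}+\frac16GS^2G^\top=\sum_j\Big(\frac{e_je_j^\top}{2\sigma_j^2}+\frac{\sigma_j^2g_jg_j^\top}{6}\Big).
\end{equation}
Put $D(\rho)=\cD(\Sigma(\rho))$ and $D_0(\rho)=\cD_0(\Sigma(\rho))$. Explicitly,
\begin{equation}\label{D0}
e^{D_0(\rho)}=\frac{(\pi e)^{-d/2}\prod_j2\pi\sigma_j}{\sqrt{\det\big(\Id+\frac13(SGS)(SGS)^\top\big)}}.
\end{equation}
For $d=1$ and $\rho\gg1$ the square root is the one in (\ref{scalar}).

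Increasing $\sigma_j$ decreases one term of (\ref{Sigma}) and increases another. The two changes of $D$ have opposite signs, so the scaling rule gives, for every $G$,
\begin{equation}\label{Lip}
|D(\rho)-D(\rho')|\le\sum_j\Big|\log\frac{\sigma(\rho_j)}{\sigma(\rho'_j)}\Big|.
\end{equation}
In particular, $\sigma_je^{D}$ is nondecreasing in $\rho_j$ and $e^D/\sigma_j$ is nonincreasing in $\rho_j$.

\subsection{Comparison with the true phase noise}

The non-Gaussian part of $GT$ need not be small, since $G$ is arbitrary. We avoid this difficulty by comparing distributions before $G$ is applied. Put
\[
V_j=\big(\sqrt2\,\sigma_j\Delta_j,\ \sqrt6\,(T_j-\rho_jR_j)/\sigma_j\big)\in\R^2.
\]
The pairs $(V_j,R_j)$ are independent at fixed $\rho$, and their laws do not involve $G$. In Appendix~\ref{appA} we show that there is a bounded function $\varepsilon(x)\ge0$, tending to zero as $x\to\infty$, such that with $\varepsilon_j=\varepsilon(\rho_j)$
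\begin{gather}
\E|V_j|^4\le c,\qquad\E|V_j|^2\le2+\varepsilon_j,\qquad H[V_j|R_j]\ge\log(2\pi e)-\varepsilon_j,\label{one1}\\
\E(R_j-\rho_j)^2\le\tfrac12+\varepsilon_j,\qquad H[R_j]\ge\tfrac12\log(\pi e)-\varepsilon_j,\qquad\E\Big|\log\frac{\sigma(R_j)}{\sigma_j}\Big|\le\varepsilon_j.\label{one2}
\end{gather}

\begin{lemma}\label{lem2}
We have $|J(\rho)-D(\rho)|\le cd$ for all $\rho$ and $G$. For fixed $d$, the difference tends to zero as $\min_j\rho_j\to\infty$, uniformly in $G$.
\end{lemma}

\begin{IEEEproof}
Let $V\in\R^{2d}$ list the first coordinates of the $V_j$ and then the second ones. Let $U$ be a standard Gaussian vector in $\R^{2d}$, and let $A=(S^{-1}/\sqrt2,\ GS/\sqrt6)$. Then $AA^\top=\Sigma(\rho)$, and $AV$ differs from $\Delta+GT$ by a function of $R$. Therefore
\[
J(\rho)=\kappa+\E\log f_{\Sigma(\rho)}(AV),
\]
where $\kappa$ is the relative entropy of the law of $AV\bmod2\pi$ given $R$ from the law of $AU\bmod2\pi$, averaged over $R$. By data processing, $0\le\kappa\le\kappa'$, where $\kappa'$ is the same quantity for $V$ and $U$. By (\ref{one1}),
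\[
\kappa'=\sum_j\Big(\tfrac12\E|V_j|^2+\log2\pi-H[V_j|R_j]\Big)\le\tfrac32\sum_j\varepsilon_j.
\]
The function $w(v)=\log\theta(\Sigma(\rho))-\log f_{\Sigma(\rho)}(Av)$ lies between $0$ and $|v|^2/2$, and
\[
J(\rho)-D(\rho)=\kappa+\E w(U)-\E w(V).
\]
This proves the first claim. For the second, the Cauchy--Schwarz inequality gives
\[
|\E w(U)-\E w(V)|\le\tfrac12\big(\E|U|^4+\E|V|^4\big)^{1/2}\,\|p_U-p_V\|_1^{1/2},
\]
where $p_U$ and $p_V$ are the densities. By convexity and Pinsker's inequality, $\|p_U-p_V\|_1\le\sqrt{2\kappa'}\to0$. None of these bounds involves $G$.
\end{IEEEproof}

\section{Asymptotically optimal input distribution}\label{sec3}

In view of (\ref{split}) and Lemma~\ref{lem2}, the quantity to maximize under the power constraint is $H[\rho]+\E D(\rho)$. This leads to
\begin{gather}
q_\lambda(\rho)=\frac{e^{D(\rho)-\lambda|\rho|^2}}{Z(\lambda)},\qquad Z(\lambda)=\int_{\R_+^d}e^{D(\rho)-\lambda|\rho|^2}d\rho,\label{q}\\
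F(s)=\min_{\lambda>0}\big[\lambda ds+\log Z(\lambda)\big]-\frac d2\log(\pi e).\label{F}
\end{gather}

Under $q_\lambda$, fix all amplitudes except $\rho_j$. By (\ref{Lip}), the conditional density of $\rho_j$ is a nonincreasing function times $\rho_je^{-\lambda\rho_j^2}$. Hence $\E\rho_j^2\le1/\lambda$. It is also a nondecreasing function times $e^{-\lambda\rho_j^2}/\sigma(\rho_j)$. Since $\int_0^\infty dx/\sigma(x)=\infty$, it follows that for every $a$
\begin{equation}\label{escape}
q_\lambda\{\min\nolimits_j\rho_j\le a\}\to0\quad\text{as }\lambda\to0,\quad\text{uniformly in }G.
\end{equation}
The function $\log Z$ is strictly convex. So the minimum in (\ref{F}) is attained at the unique $\lambda=\lambda(s)$ for which $\E|\rho|^2=ds$, and $\lambda(s)\le1/s$.

\begin{theorem}\label{thm1}
For all $d$, all real $G$ and all $s\ge1$ we have $|C(s)-F(s)|\le cd$. For fixed $d$,
\[
\sup_G|C(s)-F(s)|\to0\quad\text{as }s\to\infty.
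\]
Both statements also hold with $C(s)$ replaced by the mutual information of the input with amplitude density $q_{\lambda(s)}$ and independent uniform phases.
\end{theorem}

\begin{IEEEproof}
Let $\lambda=\lambda(s)$. For the stated input, $H[\rho]=\log Z(\lambda)+\lambda ds-\E D(\rho)$. By (\ref{one2}),
\[
H[\rho|R]\le\sum_j\tfrac12\log\big(2\pi e\,\E(\rho_j-R_j)^2\big)\le\tfrac d2\log(\pi e)+\sum_j\E\varepsilon_j.
\]
Equality in (\ref{split}) gives $I(X;Y)\ge F(s)+\E[J-D]-\sum_j\E\varepsilon_j$. Both lower bounds follow from Lemma~\ref{lem2} and (\ref{escape}).

For the converse we use the duality bound $I(\rho;R)\le-\E\log q(R)-H[R|\rho]$, which holds for every input and every density $q$ \cite{LM}. Define, with all quantities evaluated at fixed $\rho$,
\[
b(\rho)=J(\rho)-\E D(R)+\tfrac d2\log(\pi e)-H[R].
\]
By Lemma~\ref{lem2}, (\ref{Lip}) and (\ref{one2}), we have $b\le c_0d$ with an absolute constant $c_0$. For the same reasons, given $\delta>0$ there is an $a$, independent of $G$, such that $b(\rho)\le\delta$ when $\min_j\rho_j\ge a$.

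Let $B=\{x\in\R_+^d:\min_jx_j\le a+1\}$, and take $q$ proportional to $q_\lambda e^{t\mathbf1_B}$ with $t\ge0$. Since $\E|R|^2\le d(s+1)$, inequality (\ref{split}) gives
\[
I(X;Y)\le F(s)+\lambda d+\log\big(1+e^tq_\lambda(B)\big)+\E\big[b(\rho)-t\Pr(R\in B|\rho)\big].
\]
The choice $t=0$ yields $C\le F+cd$.

Now take $t=2c_0d$. If some $\rho_j<a$, then $\Pr(R\in B|\rho)\ge\Pr(|W_j(1)|\le1)>1/2$. So the last expectation is at most $\delta$ for every input. The two terms before it tend to zero uniformly in $G$, by $\lambda\le1/s$ and (\ref{escape}).
\end{IEEEproof}

By Lemma~\ref{lem1}(c), $D-D_0$ is negligible when $1\ll\rho_j^2\ll\|G\|^{-2}$ for all $j$. For $d=1$ these are the amplitudes of the intermediate region, and there (\ref{q}) reduces to the distribution (\ref{scalar}) of \cite{TRKT}.

\section{The capacity}\label{sec4}

\subsection{A counting formula}

Let $M=\lfloor\sqrt s\rfloor$ and $\Omega(s)=\int_{[0,M]^d}e^{D(\rho)}d\rho$. Since $|\rho|^2\le ds$ on this cube, $\lambda ds+\log Z(\lambda)\ge\log\Omega(s)$ for every $\lambda$.

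Conversely, suppose that $w\ge0$ and that $w/\sigma$ is nonincreasing, and put $w_0=w(M)/\sigma(M)$. Then $\int_0^Mw\,dx\ge w_0M^2/2$ and $\int_M^\infty we^{-x^2/s}dx\le w_0s/\sqrt2$. As $s\le4M^2$, we get $\int_0^\infty we^{-x^2/s}dx\le7\int_0^Mw\,dx$. Applying this to each coordinate in turn gives $Z(1/s)\le7^d\Omega(s)$. By Theorem~\ref{thm1},
\begin{equation}\label{Omega}
|C(s)-\log\Omega(s)|\le cd.
\end{equation}

Lemma~\ref{lem1}(a) allows us to replace $e^D$ by $\theta$. In Appendix~\ref{appB} we show that on the unit cube $\prod_j[n_j-1,n_j]$ the function $\theta(\Sigma(\rho))$ is within a factor $e^{cd}$ of the number of $m\in\Z^d$ with $|m_j|\le n_j$ and $n_j|(G^\top m)_j|\le1$ for all $j$. Summing over the cubes, we obtain the following result.

\begin{theorem}\label{thm2}
Let $N(s)$ be the number of pairs $(n,m)\in\Z^d\times\Z^d$ such that
\begin{equation}\label{count}
1\le n_j\le\sqrt s,\qquad|m_j|\le n_j,\qquad n_j\,|(G^\top m)_j|\le1\qquad(j=1,\dots,d).
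\end{equation}
Then $|C(s)-\log N(s)|\le cd$ for all $d$, all real $G$ and all $s\ge1$.
\end{theorem}

Here $n$ labels the amplitudes, and $m$ labels the phase combinations $m\cdot\Phi$ that survive both the linear and the nonlinear noise.

As a check, let $d=1$ and $0<G\ll1$. The value $m=0$ contributes $\lfloor\sqrt s\rfloor$, which is the high-power law. For $G^{-1}\ll s\ll G^{-2}$ the count is dominated by $(G\sqrt s)^{-1}\le|m|\le G^{-1/2}$. These values contribute a harmonic sum of order $G^{-1}\log(Gs)$, whose logarithm is the $\log\log P$ law of \cite{TRKT}.

\subsection{Reduction to equal amplitudes}

From now on $G$ is fixed, $r$ is its rank, $\cG$ is its column space, and $M\ge1$ is real. Let $\Pi$ be the orthogonal projector onto $\cG$. For fixed $u\in(0,\infty)^d$ we have $\Sigma(Mu)\asymp M^2\Pi+M^{-2}(\Id-\Pi)$ as quadratic forms. Hence, with constants depending on $u$,
\begin{align}
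m^\top\Sigma(Mu)\,m&\asymp M^{-2}|m|^2+M^2\dist(m,\cG^\perp)^2,\label{form1}\\
l^\top\Sigma(Mu)^{-1}l&\asymp M^{-2}|l|^2+M^2\dist(l,\cG)^2.\label{form2}
\end{align}
Put
\[
K(M)=\#\{m\in\Z^d:\ |m|\le M,\ \dist(m,\cG^\perp)\le1/M\}.
\]
By (\ref{form1}) and Appendix~\ref{appB}, $e^{D(M,\dots,M)}\asymp K(M)$, and $K(M')\asymp K(M)$ when $M'\asymp M$. By (\ref{Lip}), for $\rho\in[0,M]^d$ the function $e^{D(\rho)}$ differs from its value at the corner by a factor of at most $\prod_j\sigma(M)/\sigma_j$. Integrating and using (\ref{Omega}), we find that for large $s$
\begin{equation}\label{sandwich}
-O(1)\le C(s)-\tfrac d2\log s-\log K(\sqrt s)\le d\log\log s+O(1).
\end{equation}
Thus both pre-logs depend only on the subspace $\cG$.

Call $G$ \emph{redundant} if each of its columns is a linear combination of the others. For such matrices the $\log\log s$ term can be removed. Let $v_j=\min(1,u_j)$, and let $v_k$ be the smallest of these numbers. Since $Mv_j\le\sigma(Mu_j)\le M(1+u_j)$,
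\[
\Sigma(Mu)\ge\sum_j\frac{e_je_j^\top}{2M^2(1+u_j)^2}+\frac{M^2}{6}\sum_{j\ne k}v_j^2g_jg_j^\top.
\]
Use the scaling rule to replace each $1+u_j$ and each $v_j$ on the right by $1$. The resulting matrix is comparable to $\Sigma(M,\dots,M)$, because the columns with $j\ne k$ span $\cG$. As $v_k\le\prod_jv_j^{1/d}$, we obtain, uniformly in $u$ and $M$,
\begin{equation}\label{dominate}
e^{D(Mu)}\lesssim K(M)\prod_j(1+u_j)\prod_{j\ne k}v_j^{-1}\le K(M)\prod_j(1+u_j)\,v_j^{1/d-1}.
\end{equation}
The last product is integrable against $e^{-|u|^2}$, and
\begin{equation}\label{Zscaled}
Z(M^{-2})=M^d\int_{\R_+^d}e^{D(Mu)-|u|^2}du.
\end{equation}
Taking $\lambda=1/s$ in (\ref{F}) and recalling the lower bound in (\ref{sandwich}), we conclude that
\begin{equation}\label{equal}
C(s)=\tfrac d2\log s+\log K(\sqrt s)+O(1)\qquad\text{for redundant }G.
\end{equation}

\subsection{Typical coupling matrices}

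``Almost every'' refers to the volume measure on the manifold of matrices of rank $r$. For $\tau\in\R_+^d$ define
\[
\Xi(\tau)=3^{-r}\sum_{|\mathcal A|=|\mathcal B|=r}(\det G_{\mathcal{AB}})^2\prod_{j\in\mathcal A}\tau_j\prod_{k\in\mathcal B}\tau_k,
\]
where $G_{\mathcal{AB}}$ is the submatrix with rows $\mathcal A$ and columns $\mathcal B$.

\begin{theorem}\label{thm3}
Let $1\le r\le d$. For almost every $G$ of rank $r$ the following holds as $s\to\infty$.

(i) If $r>d/2$, then $C(s)=\frac d2\log\frac s2+o(1)$. For $r=d$ this holds without exceptions.

(ii) If $r<d/2$, then, with $\tau_1,\dots,\tau_d$ independent exponential variables of mean one,
\begin{equation}\label{lowrank}
C(s)=(d-r)\log\frac{d\,s}{d-r}-r+\log\E\big[\Xi(\tau)^{-1/2}\big]+o(1).
\end{equation}

(iii) If $r=d/2$, then $C(s)-\frac d2\log s$ has a finite lower limit, and
\[
\limsup_{s\to\infty}\frac{C(s)-\frac d2\log s}{\log\log s}=\frac1d.
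\]
\end{theorem}

\begin{IEEEproof}
For $r<d$ almost every $G$ is redundant, since generically any $r$ columns span $\cG$.

Call a subspace $\mathcal E$ \emph{nonresonant} if it contains no nonzero integer vector and $|l|\dist(l,\mathcal E)\to\infty$ as $|l|\to\infty$ in $\Z^d$. For such a subspace
\begin{equation}\label{nonres}
\min_{l\in\Z^d\setminus\{0\}}\big(M^{-2}|l|^2+M^2\dist(l,\mathcal E)^2\big)\to\infty\quad\text{as }M\to\infty.
\end{equation}
Indeed, the expression is at least $2|l|\dist(l,\mathcal E)$, and it tends to infinity for each fixed $l$.

For a uniformly random subspace of dimension $k$ and fixed $a$, the event $|l|\dist(l,\mathcal E)\le a$ has probability $O(|l|^{-2(d-k)})$. This is summable over $l\ne0$ when $k<d/2$. By the Borel--Cantelli lemma, almost every subspace of dimension less than $d/2$ is nonresonant.

We also note that if $Z(\lambda)\sim Z_*\lambda^{-a}$ as $\lambda\to0$, with $0<a\le d$, then
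\begin{equation}\label{Legendre}
C(s)=a\log\frac{e\,d\,s}{a}+\log Z_*-\frac d2\log(\pi e)+o(1).
\end{equation}
This follows from Theorem~\ref{thm1}, because the minimum in (\ref{F}) may be restricted to $\lambda\le1/s$.

(i) We may assume that $\cG^\perp$ is nonresonant. By (\ref{form1}), (\ref{nonres}) and Appendix~\ref{appB}, $\theta(\Sigma(Mu))\to1$ for each $u$. Hence $D(Mu)\to0$ and $K(M)$ is bounded. Dominated convergence applies to (\ref{Zscaled}). For $r<d$ it is justified by (\ref{dominate}), and for $r=d$ by the bound $\theta\le\sum_me^{-|G^\top m|^2/12}<\infty$. So $Z(\lambda)\sim(\pi/(4\lambda))^{d/2}$, and (\ref{Legendre}) gives the claim. If $r=d$, then $\cG^\perp=\{0\}$ is always nonresonant.

(ii) We may assume that $\cG$ is nonresonant. By (\ref{form2}), (\ref{nonres}), Lemma~\ref{lem1}(c) and Appendix~\ref{appB},
\[
D(Mu)-D_0(Mu)\to0\quad\text{for each }u.
\]
So wrapping is asymptotically irrelevant. By the Cauchy--Binet formula, the determinant in (\ref{D0}) is the sum of the squares of all minors of $SGS/\sqrt3$. The minors of order $r$ dominate, so
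\[
e^{D(Mu)}\sim M^{d-2r}(\pi e)^{-d/2}\,\Xi(u_1^2,\dots,u_d^2)^{-1/2}\prod_j2\pi u_j.
\]
In particular $K(M)\asymp M^{d-2r}$. Hence (\ref{dominate}) justifies dominated convergence in (\ref{Zscaled}), and
\[
Z(\lambda)\sim\lambda^{-(d-r)}(\pi/e)^{d/2}\,\E\big[\Xi(\tau)^{-1/2}\big]
\]
with a finite expectation. Substitution in (\ref{Legendre}) gives (\ref{lowrank}).

(iii) By (\ref{equal}), it suffices to show that $\liminf K(M)<\infty$ and $\limsup\log K(M)/\log\log M=1/d$ for almost every $\cG$. This is done in Appendix~\ref{appC}.
\end{IEEEproof}

The proof shows that (\ref{lowrank}) holds whenever $G$ is redundant and $\cG$ is nonresonant. An explicit example is $d=3$ and $\gamma_{jk}=\gamma\,2^{(j-1)/3}$ with $\gamma\ne0$. The classical bound for a basis of a real cubic field \cite[Ch.~V]{Cassels} gives $\dist(l,\cG)\gtrsim|l|^{-1/2}$ for $l\ne0$, so this channel has pre-log $2$.

\subsection{Exceptional coupling matrices}

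The irrationality exponent $\mu\in[2,\infty]$ of an irrational number $\alpha$ is the supremum of the $t$ for which $|\alpha-p/q|<q^{-t}$ has infinitely many solutions. If $p_k/q_k$ are the continued-fraction convergents of $\alpha$, then $\mu=1+\limsup\log q_{k+1}/\log q_k$.

\begin{theorem}\label{thm4}
(a) Every $G$ of rank $r$ satisfies $\max(d/2,d-r)\le\underline\chi\le\overline\chi\le d-r/2$.

(b) If $\cG$ is spanned by integer vectors, then $C(s)=(d-r/2)\log s+O(1)$.

(c) If $0<r<d$, then $\underline\chi=\max(d/2,d-r)$ and $\overline\chi=d-r/2$ on a dense $G_\delta$ set of matrices of rank $r$.

(d) Let $d=2$ and $\gamma_{jk}=\gamma_j\ne0$, with $\alpha=\gamma_2/\gamma_1$ irrational. Then, uniformly in $k$,
\begin{equation}\label{cf}
C(s)=\log s+\log\min\Big(\frac{\sqrt s}{q_k},\frac{q_{k+1}}{\sqrt s}\Big)+O(1)\qquad\text{for }q_k^2\le s\le q_{k+1}^2.
\end{equation}
Consequently $\underline\chi=1$ and $\overline\chi=3/2-1/\mu$.
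\end{theorem}

\begin{IEEEproof}
(a) Since $D\ge\max(0,D_0)$, formula (\ref{D0}) gives $K(M)\gtrsim\max(1,M^{d-2r})$. The lower bound follows from (\ref{sandwich}). Every $m$ in (\ref{count}) has length $O(\sqrt s)$ and lies within a bounded distance of $\cG^\perp$. There are $O(s^{(d-r)/2})$ such vectors, so $N(s)\lesssim s^{d-r/2}$.

(b) Here $\cG^\perp\cap\Z^d$ is a lattice of rank $d-r$, so $K(M)\gtrsim M^{d-r}$. Combine (\ref{sandwich}) with the bound on $N(s)$ just obtained.

(c) At fixed $s$ the integral $\Omega(s)$ is continuous in $G$. For each integer $k\ge2$, consider the two conditions
\begin{align*}
\log\Omega(s)&>(d-r/2-1/k)\log s&&\text{for some }s>k,\\
\log\Omega(s)&<\big(\max(d/2,d-r)+1/k\big)\log s&&\text{for some }s>k.
\end{align*}
Each defines an open set of matrices of rank $r$. By (\ref{Omega}) and (b), the first set contains the rational matrices. By Theorem~\ref{thm3}, the second has full measure. Both are therefore dense, and Baire's theorem together with (a) gives the claim.

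(d) The matrix is redundant, so (\ref{equal}) applies. By Appendix~\ref{appB}, $K(M)$ is comparable to the number of points in $[-1,1]^2$ of the lattice
\[
\{(q/M,\ M(q\alpha-p)):p,q\in\Z\},
\]
which has covolume one. Let $q_k\le M\le q_{k+1}$. Since $1/(2q_{k+1})<|q_k\alpha-p_k|<1/q_{k+1}$, the convergent gives a primitive vector of length $\ell\asymp\max(q_k/M,M/q_{k+1})$, and $\ell\le\sqrt2$. The lattice lies on parallel lines at distance $1/\ell$ from each other, with spacing $\ell$ on each line. Hence $K(M)\asymp1/\ell$, which proves (\ref{cf}).

The second term in (\ref{cf}) is nonnegative and vanishes at $s=q_k^2$. Its ratio to $\log s$ is largest at $s=q_kq_{k+1}$, where it equals $\frac12-\log q_k/\log(q_kq_{k+1})$. The upper limit of this quantity is $\frac12-\frac1\mu$.
\end{IEEEproof}

Part (b) gives the pre-log $d-\frac12$ for the Manakov nonlinearity. For three fields this is $5/2$, against $2$ in the cubic example above, although both matrices have rank one. In part (d), $C(s)-\log s$ is bounded exactly when $\alpha$ has bounded partial quotients. Since $\mu$ takes all values in $[2,\infty]$, every number in $[1,3/2]$ occurs as an upper pre-log.

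\section{Conclusion}\label{sec5}

For an arbitrary coupling matrix, the large-$\SNR$ capacity of the channel (\ref{model}) is attained asymptotically by the distribution (\ref{q}). It is obtained from the distribution of \cite{TRKT} by replacing the Gaussian phase entropy with that of a wrapped Gaussian on the torus. For almost every matrix, wrapping eventually destroys the phase information if the rank exceeds $d/2$, and it is asymptotically irrelevant if the rank is below $d/2$. At rank $d/2$ it produces fluctuations of order $\log\log\SNR$ that never die out. For individual matrices the pre-logs are determined by how closely integer vectors approach $\cG^\perp$.

These are statements about an idealized per-sample model, which ignores dispersion, four-wave mixing and the finite receiver bandwidth discussed in \cite{Kramer}. We have not optimized the constant $c$ or estimated the rate of convergence in Theorem~\ref{thm1}. For $\|G\|\ll1$ the arithmetic effects require powers beyond the scalar intermediate region. At any given power only finitely many digits of $G$ matter. Indeed, a perturbation of $G$ whose columns have $\ell^1$ norm at most $1/s$ changes $n_j|(G^\top m)_j|$ in (\ref{count}) by at most one. By Appendix~\ref{appB} it changes $N(s)$ by a factor of at most $8^d$, and hence $C(s)$ by at most $cd$.

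\appendix

\subsection{Estimates for one field}\label{appA}

We prove (\ref{one1}) and (\ref{one2}). We drop the index $j$ and write $\omega=W(1)$ and $\sigma=\sigma(\rho)$. All limits are taken as $\rho\to\infty$.

\emph{Moments.} We have $|R-\rho|\le|\omega|$ and $R-\rho\to\mathrm{Re}\,\omega$. Also $|\log(\sigma(R)/\sigma)|\le|\omega|/2$, and this quantity tends to zero. Dominated convergence gives the first and third bounds in (\ref{one2}).

Next, $|\Delta|\le\pi\min(1,|\omega|/\rho)$. So $\sigma|\Delta|\le\pi(1+|\omega|)$, and $\sigma\Delta\to\mathrm{Im}\,\omega$. Put
\[
\xi=\int_0^1\mathrm{Re}\,W\,dz-\tfrac12\mathrm{Re}\,\omega=\int_0^1\big(\tfrac12-z\big)\,d\,\mathrm{Re}\,W(z).
\]
This is a centered Gaussian variable of variance $1/24$. Then
\[
T-\rho R=2\rho\xi+\int_0^1|W|^2dz-\big(\rho R-\rho^2-\rho\,\mathrm{Re}\,\omega\big).
\]
The last bracket lies in $[0,|\omega|^2/2]$, because $R\ge\rho+\mathrm{Re}\,\omega$ and $2\rho R\le\rho^2+R^2$. Thus $|V|$ is dominated, uniformly in $\rho$, by a variable with finite moments of all orders. Moreover, $V$ converges to the standard Gaussian vector $(\sqrt2\,\mathrm{Im}\,\omega,\sqrt{24}\,\xi)$. This proves the first two bounds in (\ref{one1}).

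\emph{Entropies of $R$ and $\Delta$.} Passing to polar coordinates and using $\E R^2=\sigma^2$, we get
\[
H[R,\Delta]=\log(\pi e)-\E\log R\ge\log(\pi e)-\log\sigma.
\]
Since $H[\Delta]\le\frac12\log(2\pi e\,\E\Delta^2)$, it follows that
\[
H[R]\ge\tfrac12\log(\pi e)-\tfrac12\log(2\sigma^2\E\Delta^2).
\]
The quantity $2\sigma^2\E\Delta^2$ is bounded and tends to one, which gives the second bound in (\ref{one2}).

The variable $R$ is a $1$-Lipschitz function of $\omega$, so the Gaussian Poincar\'e inequality gives $\mathrm{Var}\,R\le1/2$. Hence $H[R]\le\frac12\log(\pi e)$, and
\begin{equation}\label{HDelta}
H[\Delta|R]\ge\tfrac12\log(\pi e)-\log\sigma.
\end{equation}

\emph{Entropy of $T$.} Let $\varphi(z)=6z(1-z)$, so that $\int_0^1\varphi=1$ and $\int_0^1\varphi^2=6/5$. The covariance of $\mathrm{Re}\,W(z)$ and $\xi$ is $\varphi(z)/24$. Therefore $\xi$ is independent of the pair of processes
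\[
\mathcal F=(\mathrm{Re}\,W-\xi\varphi,\ \mathrm{Im}\,W).
\]
This pair determines $\omega$, because $\varphi(1)=0$.

Put $\zeta=\int_0^1\varphi\,(\rho+\mathrm{Re}\,W)\,dz$. It is Gaussian, with mean $\rho$ and a positive variance that does not depend on $\rho$. At fixed $\mathcal F$ we have $\zeta=\frac65\xi+\mathrm{const}$ and $T=\frac56\zeta^2+\mathrm{const}$. So $dT/d\xi=2\zeta$, and $T$ is an injective function of $\xi$ once $\sgn\zeta$ is given. Consequently
\begin{align*}
H[T|R,\Delta]\ge H[T|\mathcal F,\sgn\zeta]&=H[\xi|\mathcal F,\sgn\zeta]+\E\log|2\zeta|\\
&\ge\tfrac12\log\frac{\pi e}{12}-H[\sgn\zeta]+\E\log|2\zeta|.
\end{align*}
At fixed $R$ the map $(\Delta,T)\mapsto V$ has Jacobian $\sqrt{12}$. Adding (\ref{HDelta}), we obtain
\[
H[V|R]\ge\log(2\pi e)+\E\log|\zeta/\sigma|-H[\sgn\zeta].
\]
The last two terms are continuous in $\rho\ge0$ and tend to zero. This proves the third bound in (\ref{one1}).

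\subsection{Lattice sums}\label{appB}

Let $\Lambda$ be a discrete subgroup of $\R^k$ with $\nu$ points in $[-1,1]^k$. Taking differences shows that any translate of $[0,1]^k$ contains at most $\nu$ points of $\Lambda$. Summing over unit cubes, we get for $a>0$
\begin{equation}\label{gauss}
e^{-ak}\nu\le\sum_{y\in\Lambda}e^{-a|y|^2}\le\Big(2\sum_{n\ge0}e^{-an^2}\Big)^k\nu.
\end{equation}

The same covering argument, applied to dilates of $\Lambda$, shows that the numbers of points in two fixed balls centered at the origin are comparable, uniformly in $\Lambda$. Thus comparable positive quadratic forms on $\Z^d$ have comparable counts and comparable Gaussian sums.

If the shortest nonzero vector of $\Lambda$ has length $\ell$, then $\sum_{y\ne0}e^{-a|y|^2}\le e^{-a\ell^2/2}\sum_ye^{-a|y|^2/2}$. By (\ref{gauss}) this tends to zero as $\ell\to\infty$ at fixed $k$, since eventually $\nu=1$.

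Finally, let $n_j\ge1$ be integers and $\rho_j\in[n_j-1,n_j]$. Then $n_j^2/2\le\sigma_j^2\le2n_j^2$. The vectors
\[
y(m)=\big(m_j/n_j,\ n_j(G^\top m)_j\big)_{j\le d},\qquad m\in\Z^d,
\]
form a discrete subgroup of $\R^{2d}$, and by (\ref{Sigma})
\[
|y(m)|^2/24\le\tfrac12m^\top\Sigma(\rho)\,m\le|y(m)|^2/2.
\]
So (\ref{gauss}) with $k=2d$ gives the comparison used for Theorem~\ref{thm2}.

\subsection{The critical rank}\label{appC}

Let $d=2r$. The argument follows the logarithm laws of Sullivan \cite{Sullivan} and of Kleinbock and Margulis \cite{KM}. It uses two published results.

\begin{itemize}
\item Let $\nu(\Lambda)$ be the number of points of a lattice $\Lambda\subset\R^d$ in $[-1,1]^d$. Then $\nu\in L^p$ for every $1\le p<d$, with respect to the invariant probability measure on lattices of covolume one \cite[Lemmas 3.1 and 3.10]{EMM}.
\item The Khintchine--Groshev theorem (see \cite{KM}): suppose that $\delta$ is positive and nonincreasing and that $\sum_nn^{r-1}\delta(n)^r=\infty$. Then for almost every real $r\times r$ matrix $B$ the inequality $|Bq-p|_\infty<\delta(|q|_\infty)$ has infinitely many solutions $p,q\in\Z^r$.
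\end{itemize}

Let $a_t=\diag(e^{-t}\Id_r,e^t\Id_r)$, and let $g\in SL_d(\R)$ map $\cG^\perp$ to $\R^r\times\{0\}$. For $t\ge0$,
\[
|a_tgm|^2\asymp e^{-2t}|m|^2+e^{2t}\dist(m,\cG^\perp)^2.
\]
Hence $K(e^t)\asymp\nu(a_tg\Z^d)$, with constants depending on $g$. A property of $\cG$ that holds for almost every $g$ holds for almost every $\cG$.

The maps $a_t$ preserve the invariant measure. By Fatou's lemma, $\liminf_k\nu(a_k\Lambda)<\infty$ almost surely, so $\liminf K(M)<\infty$.

Given $\beta>1/d$, choose $p\in[1,d)$ with $\beta p>1$. By Markov's inequality the event $\nu(a_k\Lambda)>k^\beta$ has probability $O(k^{-\beta p})$. So almost surely it occurs for only finitely many integers $k$. Since $K(e^t)\asymp K(e^{\lfloor t\rfloor})$, we obtain $\limsup\log K(M)/\log\log M\le1/d$.

For the reverse inequality, write $\cG^\perp$ as the graph of a matrix $B$, and take $\delta(n)=n^{-1}(\log(n+1))^{-1/r}$. For almost every $B$ there are infinitely many $m\in\Z^d$ with
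\[
\dist(m,\cG^\perp)\lesssim\frac1{|m|\,h^2},\qquad h=(\log|m|)^{1/d}.
\]
Put $M=h|m|$. The multiples $km$ with $|k|$ at most a small constant times $h$ are all counted by $K(M)$. Thus $K(M)\gtrsim(\log M)^{1/d}$ along a sequence $M\to\infty$. This completes the proof of Theorem~\ref{thm3}(iii).

\end{document}
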